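# Nonlinear Least Squares Problems with a Relatively Lipschitz Nondifferentiable Part: A Sharp Threshold and Complexity Given by Spherical Codes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the global minimization of $\|F+G\|$, where $F$ and $G$ take values in $\mathbb R^m$, $F$ is known, and $G$ is a possibly nondifferentiable black box satisfying $\|G(x)-G(y)\|\le\kappa\|F(x)-F(y)\|$. For fixed $\kappa\in(0,1)$ and $\rho>1$, we count the evaluations of $G$ needed in the worst case to reach a residual of at most $\rho$ times the minimum plus $\varepsilon$ times the initial residual. Computations with $F$ are not counted. For $\varepsilon\le c(\kappa,\rho)/m$, this number equals the maximal size of a spherical code in $\mathbb R^m$ with an explicit angle, up to a factor $O(m\log(1/\varepsilon))$. If $\kappa<1/\sqrt2$ and $\rho>\tan(\pi/4+\arcsin\kappa)$, it is $O(\log(1/\varepsilon))$ in every dimension. This bound is attained by an explicit iteration that solves one least squares problem for $F$ per step. The dependence on $m$ is polynomial at the threshold value of $\rho$ and exponential in all remaining cases. For problems with zero residual, the threshold is $\kappa=1/\sqrt2$.

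**Keywords:** nonlinear least squares problem; nondifferentiable operator; global convergence; evaluation complexity; spherical code; residual

**MSC:** 65H10; 65K05; 65Y20; 90C56; 52C17

## 1. Introduction

In many fitting problems, the residual consists of a well understood model and a correction that is nonsmooth or can only be measured. This leads to the problem

$$\min_{x\in D}\ \tfrac12\|R(x)\|^2,\qquad R=F+G, \tag{1}$$

where $F,G:D\subseteq\mathbb R^p\to\mathbb R^m$ and $G$ need not be differentiable. Argyros, Shakhno and Shunkin [1] analyzed the iterations

$$x_{n+1}=x_n-(A_n^TA_n)^{-1}A_n^TR(x_n),\qquad n=0,1,\dots, \tag{2}$$

in which $A_n$ is either $F'(x_n)$ or the sum of $F'(x_n)$ and a divided difference of $G$. These methods extend those of [2,3] for square systems.

The theorems of [1] are local. For the method that uses only one value of $G$ per step, they also require zero residual. In Example 2 of [1], this method converges to a point whose objective value is almost three times that found by the other methods. It is natural to ask how small a residual can be guaranteed from an arbitrary starting point, and how many values of $G$ this requires.

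We answer this question under the condition

$$\|G(x)-G(y)\|\le\kappa\|F(x)-F(y)\|,\qquad x,y\in D, \tag{3}$$

with $0<\kappa<1$. This is Campanato's nearness condition [4]. If $F$ is bijective, it reduces the equation $R(x)=0$ to the contraction principle. In an overdetermined problem, however, $F(D)$ is usually a nonconvex set of positive codimension.

The standard way to use a solver for $F$ is defect correction, which also underlies space mapping [5]:

$$x_{n+1}\in\operatorname*{argmin}_{x\in D}\|F(x)+G(x_n)\|. \tag{4}$$

If $R(x^*)=0$, the triangle inequality gives $\|F(x_{n+1})-F(x^*)\|\le2\kappa\|F(x_n)-F(x^*)\|$. This proves convergence for $\kappa<1/2$. The same factor 2 appears in the global analysis of projected gradient methods on nonconvex sets [6]. It can be avoided with a curvature bound and a good initial approximation [7]. Lower complexity bounds for Gauss-Newton methods with a Lipschitz Jacobian were recently obtained in [8]. The complexity results [9,10] for Euclidean contractions concern maps that can be evaluated on a ball or on the whole space.

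In this work, $F$ is arbitrary, and we obtain two groups of results under (3).

First, suppose that least squares problems for $F$ can be solved globally within a factor $C\ge1$. We construct an iteration that solves (1), up to a geometrically decreasing term, within any factor larger than
$$\tan(\arctan C+\arcsin\kappa),$$
provided that the angle is less than $\pi/2$. The rate does not depend on $p$ or $m$.

Second, for fixed $\kappa\in(0,1)$, a fixed approximation factor $\rho>1$ and relative tolerance $\varepsilon\le c(\kappa,\rho)/m$, we determine the worst-case number of evaluations of $G$ up to a factor $O(m\log(1/\varepsilon))$. It is the maximal number of unit vectors in $\mathbb R^m$ with pairwise angles at least
$$2\arctan\Big(\frac{\rho-1}{\rho+1}\cdot\frac{\sqrt{1-\kappa^2}}{\kappa}\Big).$$
In particular, for $C=1$ no method with subexponentially many evaluations has a better worst-case factor than our iteration.

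Some of the tools have precedents. The lower bounds use the hiding and resisting-oracle techniques of [11]. The general upper bound eliminates candidates, as is done for $\ell_\infty$-contractions in [12], and its symmetrization resembles the elimination graphs of [13]. Kissing numbers also govern a different query problem, the learning of nearest-neighbor maps [14].

Section 2 describes the problem and the method. Section 3 contains the convergence analysis and Section 4 the complexity analysis. Examples are given in Section 5, followed by conclusions.

## 2. Description of the Problem

All norms are Euclidean, $m\ge2$, and $D$ is any nonempty set. We write
$$\kappa=\sin\theta,\qquad\tau=\tan\theta,\qquad 0<\theta<\pi/2,\qquad\eta=\inf_{x\in D}\|R(x)\|.$$
Condition (3) implies

$$(1-\kappa)\|F(x)-F(y)\|\le\|R(x)-R(y)\|\le(1+\kappa)\|F(x)-F(y)\|. \tag{5}$$

**Definition 1.** Let $x_0\in D$ be the starting point, $1<\rho<\infty$ and $\varepsilon>0$. A point $x\in D$ is a *$(\rho,\varepsilon)$-solution* if
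$$\|R(x)\|\le\rho\eta+\varepsilon\|R(x_0)\|.$$
A function $G$ is *admissible* if it satisfies (3). The value $\rho=\infty$ denotes the zero residual problem. In that case, admissibility also requires that $R$ has a zero in $D$, and the term $\rho\eta$ is omitted.

**Definition 2.** Let $C\ge1$. A *$C$-solver* for $F$ returns, for each $v\in\mathbb R^m$, a point $S(v)\in D$ such that
$$\|F(S(v))-v\|\le C\inf_{x\in D}\|F(x)-v\|.$$

We propose the method

$$x_n=S(v_n),\qquad v_{n+1}=v_n+\lambda\big(F(x_n)-v_n-\mu R(x_n)\big),\qquad n=0,1,\dots \tag{6}$$

If $x_0$ is prescribed, we put $v_0=F(x_0)$ and use $x_0$ as the first answer of the solver. Each step needs one evaluation of $G$. For $\lambda=\mu=C=1$, method (6) becomes (4). Below we take $\mu>1$ and a suitable relaxation parameter $\lambda$.

**Remark 1.** Theorem 2 of [1] assumes that the center-Lipschitz constant of $G$ at $x^*$ is less than the smallest singular value of $F'(x^*)$, as a consequence of its condition $BM_0\alpha<1$. This implies (3) for $y=x^*$ and $x$ near $x^*$, with some $\kappa<1$. Our hypothesis is global, but it involves no derivatives, no rank condition and no bound on the residual.

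## 3. Global Convergence Analysis of Method (6)

Suppose that $\tau C<1$, or equivalently $\kappa<1/\sqrt{1+C^2}$. Define

$$\sigma=1+\tau^2,\quad\mu=1+\frac\tau C,\quad\nu=1-\tau C,\quad\rho_*=\frac{C\mu}{\nu}=\tan(\arctan C+\theta). \tag{7}$$

For $\rho_*<\rho<\infty$, put
$$\gamma=\frac{\sigma\tau}{\rho_*}\Big(1-\frac{\rho_*^2}{\rho^2}\Big),\qquad\omega=\frac{\mu+\nu}\sigma,$$
$$K_1=\frac2\mu+\frac{(\mu-\sigma/\mu)^2}\gamma,\qquad K_2=\frac2\nu+\frac{(\sigma/\nu-\nu)^2}{\gamma\rho^2}.$$

**Theorem 1.** *Let (3) hold, let $S$ be a $C$-solver with $\tau C<1$, and let $\rho_*<\rho<\infty$. Run method (6) with $\mu$ from (7) and $\lambda=\omega/(2K_1)$. There are $q\in(0,1)$ and $K>0$, depending only on $\kappa$, $C$ and $\rho$, such that for every $x_0\in D$ and $n\ge0$,*

$$\min_{0\le k\le n}\|R(x_k)\|\le\max\{\rho\eta,\ Kq^n\|R(x_0)\|\}. \tag{8}$$

**Proof.** Fix $z\in D$ with $\|R(z)\|\le\|R(x_0)\|$, and put $s=R(z)$. It suffices to prove (8) with $\|s\|$ in place of $\eta$. We may therefore assume that $\|R(x_k)\|>\rho\|s\|$ for $0\le k\le n$.

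For such $k$, set
$$a=F(x_k)-v_k,\qquad b=v_k-F(z),\qquad r=R(x_k),$$
$$g=a-\mu r,\qquad e_k=b+\nu s,\qquad y=\mu a-\sigma r,\qquad w=\nu b+\sigma s.$$
Then (6) reads $e_{k+1}=e_k+\lambda g$. The proof rests on the identity

$$\begin{aligned}
&\sigma\|r-s\|^2-2\sigma\langle r-s,a+b\rangle+\|a+b\|^2\\
&\quad=\frac2\omega\langle g,e_k\rangle+\frac{\|y\|^2}\mu+\frac{\|w\|^2}\nu+\frac{2\langle y,w\rangle}{\mu+\nu}\\
&\qquad+\frac\tau C\big(C^2\|b\|^2-\|a\|^2\big)+\frac{\sigma\tau}{\rho_*}\big(\|r\|^2-\rho_*^2\|s\|^2\big).
\end{aligned} \tag{9}$$

It follows by comparing coefficients and using
$$\sigma+\mu\nu=\mu+\nu,\qquad\sigma+\tau\nu/C=\mu,\qquad\sigma-\tau C\mu=\nu.$$

Since $\sigma(1-\kappa^2)=1$, the left side of (9) equals
$$\sigma\big(\|G(x_k)-G(z)\|^2-\kappa^2\|F(x_k)-F(z)\|^2\big)\le0.$$
The solver gives $\|a\|\le C\|b\|$. From $\mu+\nu\ge2\sqrt{\mu\nu}$ we get
$$\frac{2|\langle y,w\rangle|}{\mu+\nu}\le\frac{\|y\|^2}{2\mu}+\frac{\|w\|^2}{2\nu}.$$
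Together with $\|s\|\le\|r\|/\rho$, these facts give

$$2\langle g,e_k\rangle\le-\omega P_k,\qquad P_k=\frac{\|y\|^2}{2\mu}+\frac{\|w\|^2}{2\nu}+\gamma\|r\|^2. \tag{10}$$

We have $g=y/\mu-(\mu-\sigma/\mu)r$ and $e_k=w/\nu-(\sigma/\nu-\nu)s$. By the Cauchy-Schwarz inequality, $\|g\|^2\le K_1P_k$ and $\|e_k\|^2\le K_2P_k$. Hence

$$\|e_{k+1}\|^2\le\|e_k\|^2-\frac{\lambda\omega}2P_k\le\Big(1-\frac{\lambda\omega}{2K_2}\Big)\|e_k\|^2. \tag{11}$$

Choose $q\in(0,1)$ with $q^2\ge1-\lambda\omega/(2K_2)$. The first inequality in (11), for $k=n$, yields
$$\gamma\|R(x_n)\|^2\le P_n\le\frac2{\lambda\omega}\|e_n\|^2\le\frac{2q^{2n}}{\lambda\omega}\|e_0\|^2.$$
Finally, (5) gives $\|e_0\|\le\|F(x_0)-F(z)\|+\|s\|\le3\|R(x_0)\|/(1-\kappa)$. This proves (8). $\square$

For zero residual and an exact solver, the best possible rate can be found exactly.

**Theorem 2.** *Let $0<\kappa<1/\sqrt2$.*

*(a) Suppose that (3) holds, $R(x^*)=0$, and $S$ is a 1-solver. For every $v_0\in\mathbb R^m$, method (6) with $\lambda=\cos2\theta$ and $\mu=1/\cos^2\theta$ satisfies*

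$$\|v_n-F(x^*)\|\le(\sin2\theta)^n\|v_0-F(x^*)\|, \tag{12}$$

*and $\|R(x_n)\|\le2(1+\kappa)\|v_n-F(x^*)\|$.*

*(b) Let $m\ge n+1$. Consider a deterministic method that is given $v_0$ and learns about the problem only through $n$ calls of a 1-solver, each returning $x$, $F(x)$ and $G(x)$. There are a problem satisfying (3), with $R(x^*)=0$ and $\|v_0-F(x^*)\|=1$, and a 1-solver for it, such that the method's estimate of $F(x^*)$ has error at least $(\sin2\theta)^n$.*

**Proof.** (a) Put $a=F(x_n)-v_n$, $b=v_n-F(x^*)$, $t=a-R(x_n)$ and $\alpha=1-\tau^2$. Then $v_{n+1}-v_n=\alpha(t-\kappa^2a)$ and $\|a\|\le\|b\|$. Condition (3) reads $\|t+b\|\le\kappa\|a+b\|$. Squaring it, we obtain
$$2\langle b,t-\kappa^2a\rangle\le\kappa^2\|a\|^2-(1-\kappa^2)\|b\|^2-\|t\|^2\le-\cos2\theta\,\|b\|^2-\|t\|^2.$$
Since $\alpha+\tau^2=1$, convexity gives $\|t-\kappa^2a\|^2\le\|t\|^2/\alpha+\kappa^4\|a\|^2/\tau^2$. Therefore
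$$\|v_{n+1}-F(x^*)\|^2\le\Big(1-\alpha\cos2\theta+\frac{\alpha^2\kappa^4}{\tau^2}\Big)\|b\|^2=\sin^22\theta\,\|b\|^2.$$
The residual estimate follows from (5) and $\|a+b\|\le2\|b\|$.

(b) We construct a finite set $D\subset\mathbb R^m$ and take $F(x)=x$. Let $\Sigma_0$ be the sphere with center $c_0=v_0$ and radius $r_0=1$. Suppose that distinct points $u_1,\dots,u_k$ have been returned, and that a sphere $\Sigma_k$ with center $c_k$ and radius $r_k$ has been constructed in an affine space of dimension $m-k$.

Answer the next call by a nearest point of $\{u_1,\dots,u_k\}\cup\Sigma_k$. If this is a new point $u_{k+1}\in\Sigma_k$, define
$$c_{k+1}=c_k-\cos2\theta\,(u_{k+1}-c_k),\qquad G(u_{k+1})=-c_{k+1},$$
$$\Sigma_{k+1}=\{z\in\Sigma_k:\langle z-c_{k+1},u_{k+1}-c_k\rangle=0\}.$$
Then $r_{k+1}=r_k\sin2\theta$, and each $z\in\Sigma_{k+1}$ has distance $2r_k\cos\theta$ from $u_{k+1}$. Thus, for every $i\ge1$,

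$$\|z-c_i\|=r_i=\kappa\|z-u_i\|,\qquad z\in\Sigma_i. \tag{13}$$

After $n$ calls we have $k\le n$, so $\Sigma_k$ contains two antipodal points. One of them, $x^*$, has distance at least $r_k\ge(\sin2\theta)^n$ from the method's estimate. Put $D=\{u_1,\dots,u_k,x^*\}$ and $G(x^*)=-x^*$. The set $D$ is contained in every set used to answer a call, so all answers are nearest points of $D$.

By (13), condition (3) holds for the pairs $(x^*,u_i)$. For $i<j$, we have $u_j\in\Sigma_i$, and $c_j$ lies in the convex hull of $\Sigma_i$. Hence $\|c_j-c_i\|\le r_i=\kappa\|u_j-u_i\|$, which is (3) for the remaining pairs. $\square$

**Remark 2.** If a minimizer $x^*$ exists, Theorems 1 and 2(a) need (3) only in the centered form $y=x^*$.

## 4. Complexity Analysis of Problem (1)

We now allow a method to know $D$, $F$ and $\kappa$ completely. It evaluates $G$ exactly at adaptively chosen points of $D$, beginning with $x_0$. It *succeeds* if one of these points is a $(\rho,\varepsilon)$-solution.

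**Definition 3.** $N(m,\kappa,\rho,\varepsilon)$ is the least $n$ such that, for all $p$, $D$, $F$ and $x_0$, some deterministic method succeeds within $n$ evaluations for every admissible $G$.

**Definition 4.** For $\delta<1$, $A(m,\delta)$ is the maximal number of unit vectors in $\mathbb R^m$ whose pairwise inner products are at most $\delta$. Such a set is called a *spherical code*.

The relevant value of $\delta$ is

$$\delta=\frac{\tau^2-\beta^2}{\tau^2+\beta^2},\qquad\beta=\frac{\rho-1}{\rho+1}. \tag{14}$$

For $\rho=\infty$ we put $\beta=1$, so that $\delta=-\cos2\theta=2\kappa^2-1$.

We need two auxiliary results. The first uses a classical averaging argument for codes, cf. [15].

**Lemma 1.** *For each $\delta\in(-1,1)$ and every sufficiently small $c_1>0$,*
$$A(m,\delta-c_1/m)\ge c_1A(m,\delta+c_1/m)\qquad\text{for all }m\ge2.$$

**Proof.** Put $d=(1-\delta)/2$ and $t=\sqrt{d/(6m)}$. Let $c_1\le d^2/24$, and take a largest code with inner products at most $\delta_1=\delta+c_1/m$. Note that $1-\delta_1\ge d$.

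For a unit vector $u$ and a uniformly random unit vector $e$, the density of $\langle u,e\rangle$ is proportional to $(1-x^2)^{(m-3)/2}$. On $[0,2t]$ it is at least an absolute constant times $\sqrt m$. So for some $e$, a fraction of the code bounded below in terms of $d$ satisfies $t\le\langle u,e\rangle\le2t$.

Replace each such $u$ by $u'=u-te$. Then $1-3t^2\le\|u'\|^2\le1-t^2$, and so $(\|u'\|-\|v'\|)^2\le2t^4$ for any two of these vectors. If $\delta_2$ is the cosine of the angle between them, then
$$2(1-\delta_1)\le\|u'-v'\|^2\le2t^4+2(1-t^2)(1-\delta_2).$$
Hence
$$1-\delta_2\ge(1-\delta_1-t^4)(1+t^2)\ge1-\delta_1+dt^2/2,$$
which gives $\delta_2\le\delta-c_1/m$. The normalized vectors $u'$ form the required code when $c_1$ is small. $\square$

The second lemma extracts spherical codes from residuals that are compatible with each other.

**Lemma 2.** *Let $1<\rho<\infty$. Let $r_i,s_i\in\mathbb R^m$, $i=1,\dots,n$, satisfy $\|r_i\|\ge\rho$ and $\|s_i\|\le1$. Suppose that for each $i\ne j$ there is a vector $d$ with*

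$$\|r_i-s_j-d\|\le\kappa\|d\|,\qquad\|s_i-r_j-d\|\le\kappa\|d\|. \tag{15}$$

*(a) If $\chi=\arcsin(1/\rho)$ and $\theta+\chi<\pi/2$, then $n\le A(m,-\cos(2\theta+2\chi))$.*

*(b) With $\delta$ from (14), we have $n\le L\,A(m,\delta)$. Here $L$ depends only on $\kappa$ and $\rho$, and is locally bounded in $\kappa\in(0,1)$.*

**Proof.** (a) Since $r_i\ne s_j$, we have $d\ne0$. The vector $r_i-s_j$ makes an angle at most $\theta$ with $d$ and at most $\chi$ with $r_i$. So $r_i$ is within the angle $\theta+\chi$ of $d$. In the same way, $r_j$ is within this angle of $-d$. The angle between $r_i$ and $r_j$ is therefore at least $\pi-2\theta-2\chi$.

(b) We have $\delta>-\cos2\theta$. By (a), there is $\rho_1=\rho_1(\kappa,\rho)$ such that at most $A(m,\delta)$ indices satisfy $\|r_i\|\ge\rho_1$. We discard these indices.

If two vectors $f,f'$ lie within distance $\kappa\|d\|$ of $d$, and $w=(f+f')/2$, then
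$$\tfrac14\|f-f'\|^2+\|w-d\|^2\le\kappa^2\|d\|^2\le\|w-d\|^2+\tau^2\|w\|^2.$$
The second inequality is the Cauchy-Schwarz inequality with $1+\tau^{-2}=\kappa^{-2}$. Thus $\|f-f'\|\le\tau\|f+f'\|$, and (15) implies

$$\|(r_i-s_i)+(r_j-s_j)\|\le\tau\|(r_i+s_i)-(r_j+s_j)\|. \tag{16}$$

Put $T=\tau^2+\beta^2$ and
$$\xi_i=\beta(r_i-s_i)+\tau^2(r_i+s_i),\qquad\zeta_i=(r_i-s_i)-\beta(r_i+s_i),$$
$$W_i=2\langle\xi_i,\zeta_i\rangle-\beta\|\zeta_i\|^2.$$
Then $T(r_i-s_i)=\beta\xi_i+\tau^2\zeta_i$ and $T(r_i+s_i)=\xi_i-\beta\zeta_i$. Substituting in (16) and squaring, we get
$$\begin{aligned}
\tau^2\|\xi_i-\xi_j\|^2-\beta^2\|\xi_i+\xi_j\|^2
&\ge4\beta\tau^2\big(\langle\xi_i,\zeta_i\rangle+\langle\xi_j,\zeta_j\rangle\big)+\tau^4\|\zeta_i+\zeta_j\|^2-\beta^2\tau^2\|\zeta_i-\zeta_j\|^2\\
&\ge2\beta\tau^2(W_i+W_j).
\end{aligned}$$
Equivalently,

$$2\langle\xi_i,\xi_j\rangle\le2\delta\|\xi_i\|\|\xi_j\|+\delta\big(\|\xi_i\|-\|\xi_j\|\big)^2-\frac{2\beta\tau^2}T(W_i+W_j). \tag{17}$$

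We show that $W_i$ controls the variation of $\|\xi_i\|$. Omitting the index, put
$$y=r-\rho s,\qquad E=\|r\|^2-\rho^2\|s\|^2=\|y\|^2+2\rho\langle y,s\rangle,\qquad\ell=\frac{2T}{1-\beta}.$$
Then $\zeta=(1-\beta)y$ and $\xi=(\tau^2+\beta)y+\ell s$. Eliminating $\langle y,s\rangle$ gives
$$\rho W=2TE+\beta(1+2\tau^2+\beta^2)\|y\|^2,$$
$$\|\xi\|^2-\ell^2=(\tau^2+\beta)^2\|y\|^2+\frac{(\tau^2+\beta)\ell}\rho\big(E-\|y\|^2\big)-\ell^2(1-\|s\|^2).$$
The assumptions give $0\le1-\|s\|^2\le E/\rho^2$. Hence $W\ge0$, and for some $L_1=L_1(\kappa,\rho)>0$,

$$\big|\|\xi\|-\ell\big|\le\ell^{-1}\big|\|\xi\|^2-\ell^2\big|\le L_1W. \tag{18}$$

The numbers $\|\xi_i\|$ lie in $[0,(\tau^2+\beta)(\rho_1+1)]$. Divide this interval into boundedly many intervals of length at most $\beta\tau^2/(TL_1)$, and group the indices accordingly. For $i\ne j$ in one group, (18) gives
$$\big(\|\xi_i\|-\|\xi_j\|\big)^2\le\frac{\beta\tau^2}T(W_i+W_j).$$
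Then (17) yields
$$2\langle\xi_i,\xi_j\rangle\le2\delta\|\xi_i\|\|\xi_j\|-\frac{\beta\tau^2}T(W_i+W_j).$$
This excludes $\xi_i=0$, because in that case $W_i>0$ by (18). So the vectors $\xi_i/\|\xi_i\|$ of a group with at least two members form a code. Every group therefore has at most $A(m,\delta)$ members. All constants used can be chosen locally uniformly in $\kappa$. $\square$

We turn to the lower bound.

**Theorem 3.** *Let $\kappa\in(0,1)$ and $\rho\in(1,\infty]$, and suppose that $\delta\ge0$ in (14). There is $c=c(\kappa,\rho)>0$ such that the following hold for $m\ge2$ and $0<\varepsilon\le c/m$.*

*(a) There are a $C^\infty$ map $F:\mathbb R\to\mathbb R^m$ and a point $x_0$ such that every randomized method with $n$ evaluations has, for some admissible $G$, success probability at most $n/(cA(m,\delta))$.*

*(b) Let $\delta>0$, $D=\mathbb R^{m-1}$, $x_0\in D$ and*
$$F(x)=\frac{(2x,\ \|x\|^2-1)}{1+\|x\|^2}.$$
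*Every randomized method with $n$ evaluations has, for some admissible $G$, success probability at most $n(1-\delta^2)^{m/2}/c$.*

*Both statements remain true if an evaluation also returns all derivatives of $G$ that exist at the point.*

**Proof.** Take $c_1$ from Lemma 1, with $c_1<\delta$ if $\delta>0$. If $\rho=\infty$, put $b=1$. Otherwise put $b=\beta+c_2/m$. Since $\beta\le\tau$, a small $c_2=c_2(\kappa,\rho)>0$ ensures
$$b\le1,\qquad b\le\tau+\tau^2,\qquad\delta':=\frac{\tau^2-b^2}{\tau^2+b^2}\ge\delta-\frac{c_1}m.$$
Let $a_\pm=(1\pm b)\cos^2\theta$ and $M=1+2/\kappa$. For $\|u\|\ge1$, define
$$\Gamma_0(u)=(a_+-1)\hat u,\qquad\hat u=u/\|u\|.$$
The map $u\mapsto\hat u$ is nonexpansive on this set, since it is the projection onto the unit ball. Moreover,
$$|a_+-1|=\cos^2\theta\,|b-\tau^2|\le\cos^2\theta\,\max\{\tau,\tau^2\}\le\kappa.$$
So $\Gamma_0$ is $\kappa$-Lipschitz, and $\|u+\Gamma_0(u)\|=\|u\|-1+a_+\ge a_+$.

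For a unit vector $v$, put
$$Z_v=\{u:\|u\|\ge1,\ \langle\hat u,v\rangle\le\delta'\}\cup\{u:\|u\|\ge M\}.$$
Define $\Gamma_v=\Gamma_0$ on $Z_v$ and $\Gamma_v(v)=(a_--1)v$. We claim that $\Gamma_v$ is $\kappa$-Lipschitz.

The inequality $\langle\hat u,v\rangle\le\delta'$ is equivalent to $b\|\hat u+v\|\le\tau\|\hat u-v\|$. When it holds,
$$\|\Gamma_0(u)-\Gamma_v(v)\|^2=\cos^4\theta\,\big(b^2\|\hat u+v\|^2+\tau^4\|\hat u-v\|^2\big)\le\kappa^2\|\hat u-v\|^2\le\kappa^2\|u-v\|^2.$$
If $\|u\|\ge M$, then $\|\Gamma_0(u)-\Gamma_v(v)\|\le2\le\kappa\|u-v\|$. This proves the claim.

By Kirszbraun's theorem [16], a Lipschitz map from a subset of $\mathbb R^m$ to $\mathbb R^m$ extends to $\mathbb R^m$ with the same constant. Extend $\Gamma_v$ in this way, and put $G_v=\Gamma_v\circ F$ and $G_0=\Gamma_0\circ F$.

If $v\in F(D)$, then $G_v$ is admissible and $\eta\le a_-$. For finite $\rho$ we have
$$a_+-\rho a_-=(1+\rho)c_2\cos^2\theta/m.$$
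For $\rho=\infty$ we have $a_-=0$ and $a_+=2\cos^2\theta$. Suppose that $F(x_0)\in Z_v$ and $\|F(x_0)\|\le2M$, so that $\|R(x_0)\|\le2M+1$. For small $c$ and $\varepsilon\le c/m$, it follows that

$$\text{no point }x\text{ with }F(x)\in Z_v\text{ is a }(\rho,\varepsilon)\text{-solution for }G_v. \tag{19}$$

(a) Take a code $v_1,\dots,v_J$ with inner products at most $\delta'$ and $J=A(m,\delta')\ge c_1A(m,\delta)$. Let $F$ be a $C^\infty$ curve that passes through every $v_j$, has $\|F(x_0)\|=2M$, and lies in the union of the sphere $\|u\|=2M$ and the segments $[v_j,2Mv_j]$. Such a curve is obtained by joining segments and circular arcs, with all derivatives vanishing at the junctions.

The sets $X_j=F^{-1}([v_j,Mv_j])$ are closed and pairwise disjoint. Outside $X_j$ we have $F(x)\in Z_{v_j}$, so $G_{v_j}=G_0$ on the open complement of $X_j$.

Run the method for $n$ evaluations with the answers of $G_0$. It visits at most $n$ of the sets $X_j$, so some $X_j$ is visited with probability at most $n/J$. A run that avoids $X_j$ is identical to the run for $G_{v_j}$ with the same random choices. By (19), it fails.

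(b) The range of $F$ is the unit sphere without one point. The closed cap $\{u:\langle u,v\rangle\ge\delta'\}$ lies in a ball of radius $\sqrt{1-\delta'^2}$. By monotonicity of the surface area of convex bodies, its normalized area is at most $(1-\delta'^2)^{(m-1)/2}$. Since $\delta'\ge\delta-c_1/m>0$, this is at most $(1-\delta^2)^{m/2}/c$ for small $c$.

Run the method with $G_0$ and average over a uniformly random $v$. For some $v\in F(D)$, the probability that an evaluated point is mapped into the cap of $v$ is at most $n(1-\delta^2)^{m/2}/c$. We conclude by (19), as in (a). $\square$

We can now prove the main result.

**Theorem 4.** *Let $\kappa\in(0,1)$ and $\rho\in(1,\infty]$, and let $\delta$ be given by (14). There are $c,K>0$, depending only on $\kappa$ and $\rho$, such that for all $m\ge2$ and $0<\varepsilon\le c/m$,*

$$c\,A(m,\delta)\le N(m,\kappa,\rho,\varepsilon)\le K\,m\,A(m,\delta)\log\frac1\varepsilon. \tag{20}$$

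*If $\delta<0$, then also $N(m,\kappa,\rho,\varepsilon)\le K\log(1/\varepsilon)$ for all $0<\varepsilon\le1/2$.*

**Proof.** For $\delta\ge0$, the lower bound follows from Theorem 3(a). For $\delta<0$, expanding the squared norm of the sum of the code vectors gives $A(m,\delta)\le1+1/|\delta|$, and the lower bound follows from $N\ge1$. It remains to prove the upper bounds.

*Reduction to a finite set.* Evaluate $G(x_0)$. If $R(x_0)=0$, we are done. Otherwise rescale $F$ and $G$ so that $\|R(x_0)\|=1$. By (5), the set
$$\{x\in D:\|F(x)-F(x_0)\|\le2/(1-\kappa)\}$$
contains every point with residual at most 1. For $h>0$, choose a maximal subset $D_h$ of this set that contains $x_0$ and whose images under $F$ are pairwise at least $h$ apart. Let $x^\circ$ minimize $\|R\|$ on $D_h$. A volume comparison and (5) give

$$|D_h|\le\Big(1+\frac4{(1-\kappa)h}\Big)^m,\qquad\|R(x^\circ)\|\le\min\{1,\eta+2h\}. \tag{21}$$

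If $\delta<0$, then $\tau<1$ and $\rho>(1+\tau)/(1-\tau)$, which is $\rho_*$ for $C=1$. Choose a finite $\bar\rho\in(\rho_*,\rho]$ and $h=\varepsilon/(2\bar\rho)$. A 1-solver exists on the finite set $D_h$. Theorem 1 on this set gives $N\le K\log(1/\varepsilon)$.

*Choice of parameters in the general case.* Put $\kappa'=\sin(\theta+c_3/m)$, where $c_3=c_3(\kappa,\rho)>0$ is small. Put $\rho'=\rho$ if $\rho$ is finite, and $\rho'=1/\sin(c_3/m)$ otherwise.

Apply Lemma 2 with $\kappa'$ and $\rho'$, using part (b) for finite $\rho$ and part (a) for $\rho=\infty$. In both cases the resulting bound on inner products is at most $\delta+O(c_3/m)$. By Lemma 1, there is an integer
$$Q\le L_2A(m,\delta),\qquad L_2=L_2(\kappa,\rho),$$
such that every family satisfying the hypotheses of Lemma 2 for $\kappa',\rho'$ has at most $Q$ members.

Let $h=\varepsilon/(3\rho')$. Let $Y$ be a $(\kappa'-\kappa)h$-net of the unit ball of $\mathbb R^m$ with $|Y|\le\big(1+2/((\kappa'-\kappa)h)\big)^m$. We call the elements of $D_h\times Y$ *candidates*. For $\varepsilon\le1/m$, (21) gives

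$$\log|D_h\times Y|=O\big(m\log(1/\varepsilon)\big). \tag{22}$$

*Elimination rule.* Suppose that an evaluation at $x\in D_h$ gives the residual $r$. A candidate $(x',s')$ is kept if and only if

$$x'\ne x,\qquad\rho'\|s'\|<\|r\|,\qquad\|r-s'-(F(x)-F(x'))\|\le\kappa'\|F(x)-F(x')\|. \tag{23}$$

We claim that each nonempty set $V$ of candidates contains a pair $(x,s)$ such that *every* answer $r\in\mathbb R^m$ at $x$ removes at least $|V|/(2Q+2)$ members of $V$.

Suppose not. For each candidate $i=(x_i,s_i)\in V$, choose an answer $r_i$ at $x_i$ that removes fewer than $|V|/(2Q+2)$ members. Join two distinct candidates by an edge if the answer chosen for either one removes the other. Each answer removes its own candidate, so the average degree $\bar d$ satisfies $\bar d+1<|V|/(Q+1)$.

By Turán's theorem [17], a graph on $V$ has an independent set of size at least $|V|/(\bar d+1)$. We thus obtain at least $Q+2$ candidates, none of which removes another. Delete one with the largest $\|s_i\|$. By the second condition in (23), the remaining candidates satisfy $\|r_i\|>\rho'\|s_j\|$ for all $i,j$, including $i=j$. By the third condition, they satisfy (15) with $\kappa'$ and $d=F(x_i)-F(x_j)$.

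Divide all these vectors by $\min_i\|r_i\|/\rho'>0$. The result is a family as in Lemma 2 with at least $Q+1$ members. This contradiction proves the claim.

*The method.* Starting from $V=D_h\times Y$, evaluate $G$ at a point given by the claim, apply (23), and repeat. After at most $1+(2Q+2)\log|D_h\times Y|$ steps no candidate remains. By (22), this is within the upper bound in (20).

Choose $s^\circ\in Y$ with $\|s^\circ-R(x^\circ)\|\le(\kappa'-\kappa)h$. For $x\in D_h\setminus\{x^\circ\}$ we have $\|F(x)-F(x^\circ)\|\ge h$. By (3), the candidate $(x^\circ,s^\circ)$ then passes the third test in (23). It can therefore be removed only by an evaluation with $x=x^\circ$ or with $\|R(x)\|\le\rho'\|s^\circ\|$. In both cases,
$$\|R(x)\|\le\rho'(\eta+3h)=\rho'\eta+\varepsilon.$$
Since either $\rho'=\rho$ or $\eta=0$, this point is a $(\rho,\varepsilon)$-solution. $\square$

For $\kappa<1/\sqrt2$, the sign of $\delta$ is the sign of $\tan(\pi/4+\theta)-\rho$. Using Rankin's equality $A(m,0)=2m$ [18] and Theorem 3(b), we obtain the following consequences.

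**Corollary 1.** *Fix $\kappa\in(0,1)$ and $1<\rho<\infty$, and let $\varepsilon\le c/m$.*

*(a) If $\kappa<1/\sqrt2$ and $\rho>\tan(\pi/4+\theta)$, then $N\le K\log(1/\varepsilon)$.*

*(b) If $\kappa<1/\sqrt2$ and $\rho=\tan(\pi/4+\theta)$, then $cm\le N\le Km^2\log(1/\varepsilon)$.*

*(c) In all other cases $\delta>0$ and $N\ge c(1-\delta^2)^{-m/2}$. This bound holds already for a rational map $F$ with $m=p+1$.*

**Corollary 2.** *For problems with zero residual and $\varepsilon\le c/m$, the three bounds of Corollary 1 hold for $\kappa<1/\sqrt2$, $\kappa=1/\sqrt2$ and $\kappa>1/\sqrt2$, respectively. In the last case, $N\ge c(\sin2\theta)^{-m}$.*

**Remark 3.** The elimination method in Theorem 4 bounds the number of evaluations only. We do not claim that it can be implemented efficiently. Method (6) needs $O(m)$ arithmetic operations per step besides the solver call and the evaluations of $F$ and $G$. Its factor $\rho_*$ has been shown to be optimal only for $C=1$. Part (b) of Theorem 2 concerns methods that access $F$ only through the solver.

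## 5. Examples

The following values are computed directly from the formulas above.

**Example 1.** Let $p=1$, $m=2$ and
$$F(x)=(\cos x,\ \sin x),\qquad G(x)=\Big(\tfrac65\big|\sin\tfrac x2\big|-1,\ 0\Big).$$
The first component of $G$ is $G_1(x)=\frac35\|F(x)-F(0)\|-1$, so (3) holds with $\kappa=3/5$. We have $R(0)=0$, and $G$ is not differentiable at this solution.

The point $\pi$ is a local minimizer that is not global, since $\|R(\pi+t)\|^2=0.64+0.44t^2+O(t^4)$. Method (2) with $A_n=F'(x_n)$ is the map $x\mapsto x+G_1(x)\sin x$. It is locally attracted to $\pi$ with factor $4/5$. Method (4) moves to $\pi$ modulo $2\pi$ and stays there whenever $|\sin(x_0/2)|>5/6$.

Start method (6) at $x_0=\pi$ with the parameters $\lambda=7/25$ and $\mu=25/16$ of Theorem 2. Then $v_n=(t_n,0)$, and up to the first change of sign,
$$t_n=\tfrac14-\tfrac54\big(\tfrac{18}{25}\big)^n.$$
Since $t_4<0<t_5$, the iterate $x_5$ is the exact solution modulo $2\pi$.

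**Example 2.** For low-rank matrix models $F(U,V)=UV^T-B$, the truncated singular value decomposition is a 1-solver. So Theorem 1 applies to any $G$ satisfying (3) with $\kappa<1/\sqrt2$. For tensors of order $d$ with bounded tensor-train ranks, the TT-SVD algorithm is a $\sqrt{d-1}$-solver [19]. In this case, Theorem 1 applies for $\kappa<1/\sqrt d$.

**Remark 4.** Table 1 lists several cases of Theorem 4. The value $A(m,1/2)$ is the kissing number of $\mathbb R^m$.

**Table 1.** Worst-case number of evaluations of $G$ for $\varepsilon\le c/m$. Entries marked with † are determined up to a factor $O(m\log(1/\varepsilon))$.

| $\kappa$ | Target | $\delta$ | Evaluations |
|---|---|---|---|
| $1/2$ | $\rho=4$ | $-1/26$ | $O(\log(1/\varepsilon))$ |
| $1/2$ | $\rho=2+\sqrt3$ | $0$ | $2m$ † |
| $1/2$ | $\rho=2$ | $1/2$ | kissing number † |
| $3/5$ | zero residual | $-7/25$ | $O(\log(1/\varepsilon))$ |
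| $1/\sqrt2$ | zero residual | $0$ | $2m$ † |
| $\sqrt3/2$ | zero residual | $1/2$ | kissing number † |

## 6. Conclusions

Under condition (3), for fixed $\kappa$ and $\rho$ and for $\varepsilon\le c/m$, the worst-case number of evaluations of the nondifferentiable part is the size of an optimal spherical code, up to a factor $O(m\log(1/\varepsilon))$. For $\kappa<1/\sqrt2$, method (6) with an exact solver for $F$ reaches every factor above $\tan(\pi/4+\arcsin\kappa)$ from any starting point, at a rate independent of the dimensions. Guaranteeing a smaller factor requires exponentially many evaluations in the worst case, even with randomization, divided differences or derivatives of $G$. The same is true of finding a zero when $\kappa>1/\sqrt2$.
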